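\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

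\begin{document}

\title{Global Topology Inference of Mobile Robotic Networks from a Local Window: A Sharp Threshold for Regular Formations with Generic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An observer with limited range sees only a small part of a mobile robotic network. We show that one small window can determine the whole network, and we find the critical size of the window. The setting is first-order linear formation control in $\R^d$, $d\ge2$. Robots within the interaction range $R_c$ are linked in both directions with generic weights, and the observer can watch and excite the robots in a ball of radius $R_f$. The formation is assumed regular: it fills a rounded convex region densely and evenly, and nearby robots have sufficiently different neighborhoods. Fine lattices are examples. Fix $\kappa>2^{-1/d}$. Among sufficiently regular formations with $R_f\ge\kappa R_c$, the impulse response of the window determines the number of robots, every link and every weight, up to relabeling, however large the formation is. If instead $R_f\le\kappa R_c$ with $\kappa<2^{-1/d}$, a fixed fraction of the degrees of freedom in the weights remains undetermined. In the plane, the critical radius is thus $R_c/\sqrt2$. Above the threshold, given an upper bound on the number of robots, we also obtain a consistent estimator from noisy observations. Its conditioning and computational cost are not controlled.
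\end{abstract}

\section{Introduction}

A mobile robotic network (MRN) keeps its formation through interactions between nearby robots. The weighted graph of these interactions tells which robots are influential and how a disturbance will spread. It is useful to a robot that wants to rejoin the team, and also to an attacker. In both cases one needs to know how much of this graph is exposed to an observer who sees only part of the formation.

Li, He, Cai and Guan \cite{li} posed this problem for an observer with range $R_f$ who knows neither the formation input nor the interaction range $R_c$. The observer can excite a robot by triggering its obstacle avoidance. Their method assumes $R_f\ge R_c$. It infers the incoming links of the robots within distance $R_f-R_c$, because these robots have no hidden neighbors. The influence of the hidden robots is thereby discarded.

This influence also carries information. An excitation travels through the hidden part of the formation and returns to the window, so the observed motion depends on every weight. The difficulty is to invert this dependence. The number of hidden robots and their links are unknown, and every change of the hidden coordinates preserves the observations. The known graph conditions that remove this ambiguity require an accessible set that grows with the formation (Section \ref{sec:related}).

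We prove that a window of fixed radius suffices, and we determine the critical radius. Throughout, links are bidirectional and their two directions have separate weights. The weights are generic, which excludes a set of measure zero. The contributions are as follows.

\begin{itemize}
\item We establish a sharp threshold at $R_f=2^{-1/d}R_c$ for sufficiently regular formations in $\R^d$ (Theorem \ref{th:threshold}). Regularity is a condition on shape, density and distinct neighborhoods, which fine lattices in rounded convex regions satisfy. At any fixed margin above the threshold, the window response determines the entire weighted network within this class. At any fixed margin below it, even local uniqueness of the weights fails. The critical window holds about half as many robots as one interior robot has neighbors.

\item We give a graph criterion for generic identifiability with hidden nodes, which needs no geometry (Theorems \ref{th:local} and \ref{th:global}). It is stated through vertex-disjoint paths. Within the class of graphs that satisfy it, neither the graph nor its size has to be known.

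\item We construct an estimator from noisy observations and excitations of unknown strength (Theorem \ref{th:noise}). Under the criterion, and given a bound on the number of robots, it finds the exact graph with probability tending to one. Its weight error is $O_P(N^{-1/2})$ after $N$ repetitions, with a constant that depends on the network.
\end{itemize}

In particular, when $R_f/R_c$ is fixed between $1/\sqrt2$ and $1$, a sufficiently regular planar formation is fully determined, although the shrunken radius $R_f-R_c$ is negative.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} sets up the model. Section \ref{sec:graph} develops the graph criterion. Section \ref{sec:threshold} presents the threshold and the estimator, and Section \ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{Related Work}\label{sec:related}

\textit{Inference under partial observation}.
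Besides \cite{li}, the local tomography results \cite{matta,santos} recover the subgraph on the observed nodes of a large random network. Tyloo \cite{tyloo} reconstructs hidden leaders with short memory, under structural assumptions when there are several of them. Gill and Li \cite{gill} characterize the networks that give the same outputs from the same initial states. Feedback designs that hide a topology are studied in \cite{privacy}.

\textit{Identifying a whole network}.
On a known graph, the weights are identifiable when the accessible nodes form a zero forcing set. This was shown for spin networks \cite{bm}, undirected linear networks \cite{vw}, and Markov chains with bidirectional links \cite{burgarth}. A set is zero forcing if it grows to the whole graph by repeatedly absorbing a node that is the only outside neighbor of some member.

The closest result for an unknown graph is due to Bl{\aa}sten, Isozaki, Lassas and Lu \cite{bill1,bill2}. They determine the graph and the weights of a reversible chain within the class of graphs satisfying their Two-Points Condition. That condition implies zero forcing: if $x$ is the unique unabsorbed node nearest to an accessible node, its predecessor on a shortest path absorbs it.

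These results hold for all admissible weights. However, a zero forcing set has at least as many nodes as the treewidth \cite{barioli}. A regular formation of $n$ robots that fills a disc at fixed density contains a grid with side of order $\sqrt n$. These criteria therefore need at least order $\sqrt n$ accessible robots. For generic weights, we need a number independent of $n$.

\textit{Methods used here}.
The commutator test for local identifiability goes back to Glover and Willems \cite{gw}. Vertex-disjoint paths govern generic identifiability of known graphs whose edges carry unknown transfer functions \cite{hgb,lh}. Our node-by-node induction parallels vertex addition in rigidity theory \cite{tw}. Comparing tangent spaces at generic points is also an idea from that theory \cite{connelly,gtt}. The geometric step adapts the atom argument for the connectivity of transitive graphs \cite{watkins}.

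\section{Preliminaries and Problem Formulation}\label{sec:model}

A graph $\cG=(\cV,\cE)$ has $n$ nodes and no loops, and $(i,j)\in\cE$ if and only if $(j,i)\in\cE$. Thus $|\cE|$ counts the two directions separately. Let $\cM(\cG)$ be the linear space of matrices with arbitrary diagonal whose off-diagonal entries vanish outside $\cE$. Let $\cW(\cG)$ consist of the row-stochastic matrices in $\cM(\cG)$ that are positive on $\cE$ and on the diagonal. We write $[X,M]=XM-MX$, and $e_i$ for a coordinate vector. The closed ball with center $x$ and radius $r$ is $\Bl(x,r)$, and $\omega_d$ is the volume of the unit ball in $\R^d$. The dimension $d\ge2$ is fixed, and constants may depend on it.

\subsection{Formation Control}

As in \cite{li}, each spatial coordinate of the robots evolves by
\begin{equation}\label{eq:dyn}
z_{k+1}=Wz_k+u .
\end{equation}
The unknown constant $u$ encodes the desired shape and velocity. We take $\cG$ connected and $W\in\cW(\cG)$, so a leader is coupled to its neighbors like any other robot. Since $W$ is primitive, $z_k-ck\one$ converges exponentially to a vector $s$, for some scalar $c$. This is the steady pattern. Any $W$ is compatible with any steady pattern, through $u=(I-W)s+c\one$.

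We call $W\in\cW(\cG)$ \emph{generic} if its weights $w_{ij}$, $(i,j)\in\cE$, are algebraically independent over $\mathbb{Q}$. Weights drawn from any joint density are generic with probability one.

\subsection{Interaction Constraints and Regular Formations}

We use $R_c$ as the unit of length and identify each robot with its position in the steady pattern. A formation is given by a locally finite set $\cP\subset\R^d$ and a convex body $\Omega$. Its robots are $\cV=\cP\cap\Omega$. Two robots are linked exactly when their distance is at most $1$.

\begin{definition}[Regular formation]\label{def:regular}
For $0<\eta<1$, a formation is \emph{$\eta$-regular} if the following hold.
\begin{itemize}
\item[(R1)] $\Omega=\Omega_c+\Bl(0,1/\eta)$ for a nonempty compact convex set $\Omega_c$.
\item[(R2)] For some $\rho>0$, every cell of the cubic grid of side $\eta$ that meets $\Omega$ contains between $(1-\eta)\rho\eta^d$ and $(1+\eta)\rho\eta^d$ points of $\cP$.
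\item[(R3)] If $v,v'\in\cV$ have distance $\delta\in(0,1/100]$, and the unit vector $\theta$ makes an angle of at most $\pi/3$ with $v'-v$, then
\begin{equation}\label{eq:crescent}
\bigl|\cP\cap\Bl(v+\theta,1/10)\cap\bigl(\Bl(v',1)\setminus\Bl(v,1)\bigr)\bigr|\ \ge\ |\cP\cap\Bl(v,\delta)| .
\end{equation}
\end{itemize}
\end{definition}

There is no upper bound on the size of $\Omega$. Condition (R3) says that two close robots have many different neighbors. Some condition of this kind is needed, as Remark \ref{rem:twins} explains.

\begin{lemma}\label{le:lattice}
Fix $\eta$ and a full-rank lattice $\Lambda\subset\R^d$. For all sufficiently small $h$, the set $\cP=h\Lambda$ gives an $\eta$-regular formation with every $\Omega$ satisfying (R1). For fixed $\Omega$, regularity also holds with probability tending to one as $h\to0$ if each lattice site is kept independently with a fixed positive probability.
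\end{lemma}
\begin{proof}
See Appendix \ref{ap:lattice}.
\end{proof}

\subsection{Problem of Interest}

The \emph{window} is an open ball of radius $R_f$ that lies anywhere inside $\Omega$ and moves with the formation. Let $\cF$ be the set of robots in it, assumed nonempty. The other robots are \emph{hidden}. Let $C$ be the matrix that selects the coordinates in $\cF$.

\begin{assumption}[Access to the window]\label{as:window}
The observer measures the robots in $\cF$ and can excite any one of them. An excitation of $j\in\cF$ adds $\alpha e_j$ to one update of \eqref{eq:dyn}, where $\alpha\ne0$ is unknown. Neither $W$ nor $\cF$ changes during the experiment.
\end{assumption}

The excitation models the obstacle-avoidance reaction used in \cite{li}. If the sensor is carried by a robot that moves around the window to trigger this reaction, a sensing range of $2R_f$ covers the window at all times.

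Suppose that $j$ is excited in the steady pattern. The observed deviation $t$ steps later is $\alpha CW^te_j$, and its value at $t=0$ reveals $\alpha$. Noise-free experiments therefore give the \emph{window response}
\begin{equation}\label{eq:response}
H_t(W)=CW^tC^{\T},\qquad t=0,1,2,\dots
\end{equation}
A \emph{relabeling} is a permutation of the hidden robots. It does not change \eqref{eq:response}. We ask for which $R_f$ the window response determines $n$, $\cG$ and $W$ up to relabeling.

\begin{remark}\label{rem:twins}
Suppose that two adjacent hidden robots $i,j$ have the same other neighbors, and put $Q=I+\tau e_i(e_j-e_i)^{\T}$. For small $\tau$, the matrix $QWQ^{-1}$ lies in $\cW(\cG)$ and has the same response as $W$. Condition (R3) excludes such pairs. Competing networks must also be restricted in some way, since splitting a hidden robot into two identical copies preserves the response.
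\end{remark}

\section{Determining the Topology Outside the Window}\label{sec:graph}

In this section, $\cG$ is any graph and $\cF$ is a nonempty set of accessible nodes. We first introduce the graph conditions, then prove local and global uniqueness, and finally give a counting obstruction.

\subsection{Growth Conditions}

Given an order of the hidden nodes, let $\cV_{<v}$ consist of $\cF$ and the hidden nodes before $v$. Let $\cS_v$ be the set of neighbors of $v$ in $\cV_{<v}$. A path may consist of a single node.

\begin{definition}[Linked and resolved graphs]\label{def:linked}
The pair $(\cG,\cF)$ is
\begin{itemize}
\item \emph{linked} if, in some order, for every hidden $v$ there are $|\cS_v|$ vertex-disjoint paths from $\cS_v$ to $\cF$ inside $\cV_{<v}$;
\item \emph{robustly linked} if it is linked and $(\cG-a,\cF\setminus\{a\})$ is linked for every $a\in\cV$;
\item \emph{resolved} if, in some order, for every hidden $v$ no later node has $\cS_v$ as its set of neighbors in $\cV_{<v}$.
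\end{itemize}
\end{definition}

The orders may differ. Once they are given, the path conditions can be checked by maximum flow computations.

\subsection{Local Identifiability}

\begin{theorem}[Local identifiability]\label{th:local}
Let $\cG$ be connected, $(\cG,\cF)$ linked, and $W\in\cW(\cG)$ generic. Then the differential of $(H_1,\dots,H_{2n})$ with respect to the $|\cE|$ weights is injective at $W$. The entries of the response generate a field of transcendence degree $|\cE|$ over $\mathbb{Q}$. Consequently, every real matrix of any size with unit row sums and the same response has at least $|\cE|$ nonzero off-diagonal entries. If it has exactly $|\cE|$, they are algebraically independent.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:local}.
\end{proof}

Each pair of adjacent nodes is handled when the later one is added. The same disjoint paths then serve for both directions of the link. This is why only the earlier neighbors need to be connected to the window.

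\subsection{Global Identifiability with an Unknown Graph}

Theorem \ref{th:local} leaves open the possibility of distant weights, or of a different graph, with the same response. The next result excludes both among robustly linked graphs.

\begin{theorem}[Global identifiability]\label{th:global}
Let $\cG$ and $\cG'=(\cV',\cE')$ be connected graphs of any sizes, both robustly linked with respect to $\cF$. Let $(\cG,\cF)$ be resolved and $W\in\cW(\cG)$ generic. Suppose that $W'\in\cW(\cG')$ has the same response as $W$, and that either $W'$ is generic or $|\cE'|\le|\cE|$. Then $W'$ is a relabeling of $W$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:global}.
\end{proof}

The two networks are related by a similarity $Q$. By differentiating this relation, we show that $Q$ can mix two nodes only if they have the same neighbors among the nodes already identified. The resolving order then identifies the nodes one at a time.

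\subsection{A Counting Obstruction}

\begin{theorem}[Indistinguishable weights]\label{th:count}
Let $\cG$ be connected and $W\in\cW(\cG)$ generic. Suppose that only the nodes of a nonempty set $\cI\subseteq\cF$ are excited. Then $W$ lies on a submanifold of $\cW(\cG)$ of dimension at least
\begin{equation}\label{eq:count}
|\cE|-n(|\cF|+|\cI|)
\end{equation}
on which the columns of all $H_t$ indexed by $\cI$ are constant. For each $W'$ on this manifold and each initial state and input of $W$, there are an initial state and an input of $W'$ that give the same trajectories in $\cF$ under every sequence of excitations of $\cI$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:count}.
\end{proof}

Hence observing the initial transient does not remove the ambiguity. With $\cI=\cF$, identifiability requires $|\cF|$ to be at least half the average degree.

\section{The Critical Radius and Estimator Design}\label{sec:threshold}

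We now show that regular formations asymptotically attain the bound of Theorem \ref{th:count}. The robots are ordered by growing a convex body from the window to $\Omega$. The earlier neighbors of each robot then lie in a half-ball of radius $R_c$. This half-ball has the volume of a ball of radius $2^{-1/d}R_c$. It remains to exclude a smaller cut between these neighbors and the window.

\subsection{Cuts in a Regular Formation}

For a closed ball or half-space $D$, put $\ell(D)=\vol(D\cap\Bl(x,1))$ with $x\in\partial D$. Put $\ell(\R^d)=\omega_d$.

\begin{lemma}[Separation inequality]\label{le:sep}
Let $D$ be a closed ball of radius greater than $1/2$, a closed half-space, or $\R^d$. Let $A,B\subseteq D$ be nonempty closed sets with $\dist(A,B)\ge1$. If $\vol(D\setminus(A\cup B))\le\ell(D)$, then $A$ or $B$ is a single point.
\end{lemma}
\begin{proof}
See Appendix \ref{ap:sep}.
\end{proof}

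Lemma \ref{le:sep} shows that a small cut can only isolate a tiny cluster of robots. Condition (R3) then reduces the cluster to a single robot. This gives the following result.

\begin{theorem}[Structure of regular formations]\label{th:geometry}
For every $\kappa>2^{-1/d}$ there is $\eta_0>0$ with the following property. If a formation is $\eta$-regular with $\eta\le\eta_0$, and $R_f\ge\kappa R_c$, then $\cG$ is connected and $(\cG,\cF)$ is robustly linked and resolved.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:geometry}.
\end{proof}

\subsection{The Threshold}

\begin{theorem}[Critical window radius]\label{th:threshold}
For every positive $\kappa\ne2^{-1/d}$ there is $\eta_0=\eta_0(d,\kappa)>0$ such that the following statements hold for $\eta$-regular formations with $\eta\le\eta_0$ and generic weights.
\begin{itemize}
\item[(a)] Let $\kappa>2^{-1/d}$. If two such formations each satisfy $R_f\ge\kappa R_c$ and have the same window response, then they have the same number of robots, and their matrices $W$ agree up to relabeling. Their shapes, densities and interaction ranges are not assumed known or equal. Moreover, no matrix with unit row sums and fewer links has this response.
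\item[(b)] Let $\kappa<2^{-1/d}$ and $R_f\le\kappa R_c$. Then $W$ lies on a submanifold of $\cW(\cG)$ of dimension at least $\frac12(1-2\kappa^d)|\cE|$ on which the window response is constant.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{ap:threshold}.
\end{proof}

Since $\eta_0$ does not depend on $n$, one fixed lattice and one fixed window serve for arbitrarily large formations. Part (b) holds even if the observer is told the graph and all positions.

\begin{remark}\label{rem:single}
Exciting many robots is essential for the constant $2^{-1/d}$. Suppose that only one robot is excited and $R_f\le\kappa R_c$ with $\kappa<1$. The proof of (b) then gives an ambiguity of dimension at least $(1-\kappa^d-O(\eta))|\cE|$.
\end{remark}

\subsection{Estimator Design and Accuracy}

Now let the observations be $\tilde z_k=Cz_k+\xi_k$ with i.i.d.\ noise $\xi_k\sim N(0,\sigma^2I)$. Assume that a bound $\bar n\ge n$ is known. Assume also that the excitation strengths, which may vary, lie in a fixed compact subinterval of $(0,\infty)$.

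\begin{itemize}
\item \textit{Step 1: Trials.} A trial waits $\lceil\log^2N\rceil$ steps, applies an excitation that first appears in some $z_k$, and records $\tilde z_{k+t}-\tilde z_{k-1}$ for $0\le t\le2\bar n$. Run $N$ trials for each $j\in\cF$ and $N$ blank trials without excitation, on disjoint time intervals.
\item \textit{Step 2: Response.} Let $y_t^j$ be the average record for $j$ minus the average blank record. Column $j$ of $\hat H_t$ is $y_t^j$ divided by entry $j$ of $y_0^j$.
\item \textit{Step 3: Graph and weights.} Consider the connected graphs $\cG'$ with at most $\bar n$ nodes that are robustly linked with respect to $\cF$. For each one, minimize
\[
\Bigl(\sum\nolimits_{t=1}^{2\bar n}\|H_t(W')-\hat H_t\|_F^2\Bigr)^{1/2}
\]
over the closure of $\cW(\cG')$. Among the graphs with minimum at most $N^{-1/4}$, choose one with the fewest links. Return it as $\hat\cG$, with a minimizer $\hat W$. If there is no such graph, return an arbitrary network.
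\end{itemize}

\begin{theorem}[Consistency]\label{th:noise}
Let $\cG$ be connected, $(\cG,\cF)$ robustly linked and resolved, and $W\in\cW(\cG)$ generic. Under the assumptions of this subsection, the probability that $\hat\cG$ is a relabeling of $\cG$ tends to one as $N\to\infty$. After a suitable relabeling, $\|\hat W-W\|=O_P(N^{-1/2})$.
\end{theorem}
\begin{proof}
See Appendix \ref{ap:noise}.
\end{proof}

\begin{remark}
Theorem \ref{th:noise} concerns a fixed network. Distant links affect the window only weakly, and we give no bound on the constant in terms of $n$. Step 3 is an exhaustive search. The constant $\eta_0$ in Theorem \ref{th:geometry} comes from a compactness argument and is not explicit. For a given finite formation, Definition \ref{def:linked} can be checked directly.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For sufficiently regular formations with generic weights, the critical radius for inferring the whole topology from an excited window is $2^{-1/d}R_c$. Above it, the response determines the size, the links and the weights of the network within this class. Below it, a fixed fraction of the weight parameters remains undetermined. Above the threshold, any protection that distance gives to the hidden robots must therefore come from noise or computational cost. Three questions remain open: how the sample size must grow with the formation, whether the reconstruction can be made efficient, and whether a passive observer succeeds as soon as $R_f>R_c$.

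\appendix

We use two standard facts from realization theory \cite{kailath}. First, if two linear systems of order at most $n$ have the same Markov parameters up to index $2n$, then all their Markov parameters agree. Second, two controllable and observable systems with the same Markov parameters have the same order and are related by a similarity. Its entries lie in the field generated by the entries of the two systems.

\subsection{Proof of Lemma \ref{le:lattice}}\label{ap:lattice}
\begin{proof}
Let $\rho$ be the density of $h\Lambda$. Condition (R2) is clear for small $h$. For (R3), write $v'-v=mg$, where $g$ is a primitive lattice vector and $m$ is a positive integer. Let $\Sigma$ be the cap of $\partial\Bl(v,1)$ with center $v+\theta$ and angular radius $0.09$.

Consider a lattice line in the direction $g$ that leaves $\Bl(v,1)$ at a point $x\in\Sigma$. Its chord has length at least $2\cos(\pi/3+0.09)>\delta$. Hence the segment $(x,x+mg]$ lies in $\Bl(v',1)\setminus\Bl(v,1)$. It also lies in $\Bl(v+\theta,1/10)$, and it contains $m$ lattice points.

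Every line in the direction $g$ through the flat base of $\Sigma$ leaves the ball through $\Sigma$. The projection of this base along $g$ is an ellipsoid of volume at least $\frac12\omega_{d-1}(\sin0.09)^{d-1}$. The projected lattice has density $\rho\|g\|$ and covering radius $O(h)$, uniformly in $g$. For small $h$, the left side of \eqref{eq:crescent} is therefore at least $\frac12\omega_{d-1}(0.089)^{d-1}\rho\delta$. Since $\omega_d\le2\omega_{d-1}$, this is at least $2b$, where $b=1.1\,\omega_d100^{1-d}\rho\delta$.

The right side of \eqref{eq:crescent} is at most $\omega_d\rho(\delta+O(h))^d$. Here $\delta/h$ is bounded below. Treating $\delta\le\sqrt h$ and $\delta>\sqrt h$ separately gives $(\delta+O(h))^d/\delta\le100^{1-d}+o(1)$. The right side is thus at most $b$, which proves (R3).

For random vacancies, note that $b$ and $\rho\eta^d$ are at least constant multiples of $1/h$. By Chernoff's bound, each required inequality fails with probability exponentially small in $1/h$. For fixed $\Omega$ there are only polynomially many such inequalities in $1/h$, because balls cut out polynomially many subsets of a finite set. A union bound finishes the proof.
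\end{proof}

\subsection{Proof of Theorem \ref{th:local}}\label{ap:local}

A \emph{rank condition} on $M\in\cM(\cG)$ states that a given matrix, whose entries are integer polynomials in $M$, has full column rank. If it holds at one point, it holds on a dense open set.

\begin{lemma}\label{le:transfer}
Let $\cG$ be connected. Suppose that a rank condition holds at some $M\in\cM(\cG)$ and is invariant under diagonal similarities and under adding multiples of $I$. Then it holds at every generic $W\in\cW(\cG)$. In particular, a generic $W$ is controllable and observable from any single node.
\end{lemma}
\begin{proof}
By density, the condition holds at some $M$ that is positive on $\cE$. By the Perron--Frobenius theorem, $M$ has a positive eigenvector $x$. For a suitable $\gamma$, the matrix $\diag(x)^{-1}M\diag(x)+\gamma I$ has unit row sums, and it satisfies the condition. So some maximal minor, restricted to matrices with unit row sums, is a nonzero integer polynomial in the weights. It cannot vanish at a generic $W$.

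For the last claim, take a spanning tree rooted at the given node. Put $M_{ij}=1$ when $j$ is the parent of $i$, choose distinct diagonal entries, and set the other entries to zero. The left eigenvector for $M_{ii}$ is nonzero exactly on the path from the root to $i$. The Hautus test gives controllability from the root, and $M^{\T}$ gives observability.
\end{proof}

Call $M\in\cM(\cG)$ \emph{rigid} for $(\cG,\cF)$ if every $X$ that vanishes on the rows and columns of $\cF$ and satisfies $[X,M]\in\cM(\cG)$ is diagonal. The commutator of $M$ with a diagonal matrix always lies in $\cM(\cG)$. It therefore suffices to test matrices $X$ with zero diagonal, and rigidity is a rank condition. It has the invariances required in Lemma \ref{le:transfer}.

\begin{lemma}\label{le:rigid}
If $(\cG,\cF)$ is linked, then some $M\in\cM(\cG)$ is rigid. The graph need not be connected.
\end{lemma}
\begin{proof}
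We use induction on the number of hidden nodes. With none, the claim is trivial. Otherwise let $v$ be the last hidden node, and consider three rank conditions on $M_0\in\cM(\cG-v)$:
\begin{itemize}
\item[(i)] $M_0$ is rigid for $(\cG-v,\cF)$;
\item[(ii)] if $x$ vanishes on $\cF$ and $(I-M_0)x$ is supported in $\cS_v$, then $x=0$;
\item[(iii)] the same as (ii), with $M_0^{\T}$ in place of $M_0$.
\end{itemize}
Condition (i) holds somewhere by induction. For (ii), orient the disjoint paths from $\cS_v$ to $\cF$. Put $(M_0)_{ij}=1$ when $i$ directly follows $j$ on a path, and set all other entries to zero. Then $x$ vanishes off the paths and is constant along each path. Each path ends in $\cF$, so $x=0$. The transpose of this matrix satisfies (iii). Hence some $M_0$ satisfies all three conditions.

Take $M=M_0\oplus(1)$. For a test matrix $X$ with zero diagonal,
\[
X=\begin{bmatrix}X_0&x\\ y^{\T}&0\end{bmatrix},\qquad
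[X,M]=\begin{bmatrix}[X_0,M_0]&(I-M_0)x\\ -y^{\T}(I-M_0)&0\end{bmatrix}.
\]
If $[X,M]\in\cM(\cG)$, then (i), (ii) and (iii) give $X_0=0$, $x=0$ and $y=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
By Lemmas \ref{le:transfer} and \ref{le:rigid}, $W$ is rigid. Let $O$ stack $C,CW,\dots,CW^{n-1}$, and let $R=[C^{\T},WC^{\T},\dots,W^{n-1}C^{\T}]$. Both have rank $n$.

Let $\dot W\in\cM(\cG)$, with $\dot W\one=0$, lie in the kernel of the differential. A dot denotes the derivative in this direction. The blocks of $OR$ and $OWR$ are matrices $H_t$ with $t<2n$, so both products have zero derivative. Put $X=-O^{\dagger}\dot O$, where $O^{\dagger}$ is a left inverse of $O$. From $\dot OR+O\dot R=0$ we obtain $\dot R=XR$, and then $\dot O=-OX$. The first blocks give $XC^{\T}=0$ and $CX=0$. Differentiating $OWR$ now gives $\dot W=[X,W]$.

By rigidity, $X=\diag(x)$ with $Cx=0$. Also $0=\dot W\one=x-Wx$. Hence $Ox=0$, so $x=0$ and $\dot W=0$.

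By the Jacobian criterion, some $|\cE|$ entries of the response are algebraically independent polynomials in the weights. Their values at the generic $W$ are then algebraically independent numbers. This gives the transcendence degree. Finally, the response of any matrix with unit row sums lies in the field generated by its nonzero off-diagonal entries. The last two claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{th:global}}\label{ap:global}
\begin{proof}
\textit{Part 1: The similarity.}
Let $\mathbb{K}$ be the field generated by the common response. If $|\cE'|\le|\cE|$, Theorem \ref{th:local} shows that $W'$ is generic. So in either case Theorem \ref{th:local} applies to both networks. Both sets of weights, $w$ and $w'$, are therefore algebraic over $\mathbb{K}$. Thus $\mathbb{L}=\mathbb{Q}(w,w')$ is algebraic over $\mathbb{Q}(w)$ and over $\mathbb{Q}(w')$. From now on, matrices have entries in $\mathbb{L}$.

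Both networks are controllable and observable by Lemma \ref{le:transfer}. Hence they have the same size, and $W'=QWQ^{-1}$ with $CQ=C$ and $QC^{\T}=C^{\T}$. The vector $Q\one-\one$ is fixed by $W'$ and vanishes on $\cF$. Observability gives $Q\one=\one$.

Suppose that, after relabeling $W'$, we have
\begin{equation}\label{eq:block}
Q=I_{\cK}\oplus Q_0
\end{equation}
for a set $\cK\supseteq\cF$. This holds initially with $\cK=\cF$. We show how to enlarge $\cK$.

\textit{Part 2: Comparing the tangent spaces.}
We claim that for every $M'\in\cM(\cG')$ there is $X$, vanishing on the rows and columns of $\cK$, such that
\begin{equation}\label{eq:tangent}
Q^{-1}M'Q-[X,W]\in\cM(\cG).
\end{equation}
The eigenvalue $1$ of $W'$ is algebraically simple, so $M'\one=(I-W')x+\gamma\one$ for some $x$ and $\gamma$. Put $\Delta=\diag(x)$. The matrix $M'-[\Delta,W']-\gamma I$ lies in $\cM(\cG')$ and has zero row sums.

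A derivation may be prescribed freely on the algebraically independent weights $w'$, and it extends to the algebraic extension $\mathbb{L}$. So there is a derivation $\partial$ of $\mathbb{L}$ with $\partial W'=M'-[\Delta,W']-\gamma I$. Applying $\partial$ to $W'=QWQ^{-1}$ yields
\[
Q^{-1}M'Q=\partial W+\gamma I+[\,Q^{-1}\partial Q+Q^{-1}\Delta Q,\ W\,].
\]
Here $\partial W+\gamma I\in\cM(\cG)$. By \eqref{eq:block}, the first argument of the commutator has the form $\Delta_{\cK}\oplus X_0$, with $\Delta_{\cK}$ diagonal. Since $[\Delta_{\cK}\oplus0,W]\in\cM(\cG)$, the matrix $X=0\oplus X_0$ satisfies \eqref{eq:tangent}.

\textit{Part 3: Neighborhoods are preserved.}
Fix $a\in\cK$, and let the superscript $(a)$ denote deletion of row and column $a$. By Lemma \ref{le:rigid}, there is $M\in\cM(\cG)$ such that $M^{(a)}$ is rigid for $(\cG-a,\cF\setminus\{a\})$. By Lemma \ref{le:transfer}, $W^{(a)}$ is rigid for this pair.

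Let $M'\in\cM(\cG')$ be supported in row $a$ or in column $a$. By \eqref{eq:block}, so is $Q^{-1}M'Q$. Delete row and column $a$ in \eqref{eq:tangent}. Since $X$ vanishes there, we get $[X^{(a)},W^{(a)}]\in\cM(\cG-a)$. Thus $X$ is diagonal, and \eqref{eq:tangent} gives
\begin{equation}\label{eq:star}
Q^{-1}M'Q\in\cM(\cG).
\end{equation}
The argument so far is symmetric in the two networks. So $QMQ^{-1}\in\cM(\cG')$ whenever $M\in\cM(\cG)$ is supported in row $a$ or in column $a$.

Now let $i,j\notin\cK$ with $Q_{ji}\ne0$. If $j$ is adjacent to $a$ in $\cG'$, apply \eqref{eq:star} to $M'=e_ae_j^{\T}$. It gives $e_ae_j^{\T}Q\in\cM(\cG)$, so $i$ is adjacent to $a$ in $\cG$. Conversely, if $i$ is adjacent to $a$ in $\cG$, take $M=e_ie_a^{\T}$. Then $Qe_ie_a^{\T}\in\cM(\cG')$, so $j$ is adjacent to $a$ in $\cG'$.

\textit{Part 4: Identifying the next node.}
In each graph, group the nodes outside $\cK$ by their sets of neighbors in $\cK$. By Part 3, $Q_0$ maps the coordinate subspace of each group of $\cG$ into that of the corresponding group of $\cG'$. Since $Q_0$ is invertible, corresponding groups have equal sizes.

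Take $\cK=\cV_{<v}$ in the resolving order. Then $v$ forms a group by itself. After relabeling $W'$, the only nonzero entry of $Q$ in row $v$ or column $v$ is $Q_{vv}$. This entry equals $1$ because $Q\one=\one$. So \eqref{eq:block} holds for $\cK\cup\{v\}$. By induction, $Q=I$.
\end{proof}

\subsection{Proof of Theorem \ref{th:count}}\label{ap:count}
\begin{proof}
Let $J$ have the columns $e_j$, $j\in\cI$, and define $\Psi(M)=(CM^tJ)_{t\le2n}$ on all $n\times n$ matrices. The differential of $\Psi$ at $W$ annihilates $[X,W]$ whenever $CX=0$ and $XJ=0$. Such matrices $X$ form a space of dimension $(n-|\cF|)(n-|\cI|)$. On this space $X\mapsto[X,W]$ is injective. Indeed, $[X,W]=0$ gives $XW^tJ=0$ for all $t$, and $(W,J)$ is controllable. So the differential has rank at most $n(|\cF|+|\cI|)$.

The rank of the restriction of $\Psi$ to $\cW(\cG)$ is maximal at the generic point $W$, and hence constant near it. By the constant rank theorem, the level set is locally a manifold whose dimension is at least \eqref{eq:count}.

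Shrink this manifold so that its points remain controllable and observable. Each of them is then $W'=QWQ^{-1}$ with $CQ=C$ and $QJ=J$. For any excitations of $\cI$, the sequence $Qz_k$ is the trajectory of $W'$ with initial state $Qz_0$ and input $Qu$. Finally, $CQz_k=Cz_k$.
\end{proof}

\subsection{Proof of Lemma \ref{le:sep}}\label{ap:sep}
\begin{proof}
Write $\Phi(A,B)=\vol(D\setminus(A\cup B))$.

\textit{Part 1: The whole space and the half-space.}
Let $D=\R^d$. If $\dist(x,A)=1/2$, the open ball of radius $1/2$ about $x$ misses $A\cup B$. Since $\Phi$ is finite, such points $x$ form a bounded set. The exterior of a large ball is connected. On it, $\dist(\cdot,A)$ is therefore everywhere larger than $1/2$ or everywhere smaller. So $A$ or $B$ is bounded, say $A$.

Let $A^+$ be the open unit neighborhood of $A$. By the Brunn--Minkowski inequality,
\[
\omega_d\ge\Phi(A,B)\ge\vol A^+-\vol A\ge\bigl((\vol A)^{1/d}+\omega_d^{1/d}\bigr)^d-\vol A .
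\]
As $d\ge2$, this forces $\vol A=0$ and $\vol A^+=\omega_d$. Hence $A$ is a single point.

For a half-space, add to $A$ and $B$ their mirror images in $\partial D$. The distance remains at least $1$, and $\Phi$ doubles. The previous case applies.

\textit{Part 2: Small sets in a ball.}
Let $D=\Bl(0,r)$, $\ell=\ell(D)$ and $L_x=D\cap\Bl(x,1)$. We first show that, for some $c_0>0$,
\begin{equation}\label{eq:twoballs}
\vol(L_x\cup L_y)\ge\ell+c_0\|x-y\|\qquad(x,y\in D).
\end{equation}
The volume of $L_x$ is nonincreasing in $\|x\|$. It is strictly decreasing near $\|x\|=r$, because $r>1/2$. So $\vol L_x\ge\ell$, with equality only on $\partial D$. Distinct boundary points give sets $L_x$ that differ in positive volume.

If \eqref{eq:twoballs} fails, there are therefore pairs $x\ne y$ tending to one point $p\in\partial D$, with $(\vol(L_x\cup L_y)-\ell)/\|x-y\|\to0$. We may assume that their direction tends to a unit vector $e$. Now $\vol(L_x\cup L_y)\ge\ell+\frac12\vol(L_x\triangle L_y)$, and
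\[
\liminf\frac{\vol(L_x\triangle L_y)}{\|x-y\|}\ge\int_{\partial\Bl(p,1)\cap\inte D}|(q-p)\cdot e|\,dS(q)>0 .
\]
This contradiction proves \eqref{eq:twoballs}.

Call $(A,B)$ \emph{bad} if it satisfies the hypotheses of the lemma and neither set is a single point. Let $x,y\in A$ realize its diameter $\delta>0$. Up to a null set, $L_x\cup L_y$ misses $B$. Thus $\ell\ge\Phi(A,B)\ge\ell+c_0\delta-\vol A$, and so $c_0\delta\le\vol A\le\delta^d$. Since $d\ge2$, this bounds $\delta$, and then $\vol A$, from below. Hence there is $c_1>0$ such that both sets of every bad pair have volume at least $c_1$.

\textit{Part 3: Rotating an extremal pair.}
Suppose that bad pairs exist. Volume is upper semicontinuous in the Hausdorff metric, so by Part 2 they form a compact family. On this family, $\Phi$ attains its minimum $\Phi^*$. On the minimizers, $\vol A=\vol D-\Phi^*-\vol B$ is lower semicontinuous. Choose a minimizer $(A,B)$ with the least $\vol A$.

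Let $(A',B')$ be its image under a rotation close to the identity. Then $A\cap A'$ and $B\cap B'$ have positive volume. Both pairs on the left side of the identity
\[
\Phi(A\cap A',B\cup B')+\Phi(A\cup A',B\cap B')=2\Phi^*
\]
have distance at least $1$. Each is bad or has $\Phi>\ell$, so each has $\Phi\ge\Phi^*$. Hence both are minimizers. By the choice of $A$, we get $\vol(A\cap A')=\vol A$, and then $\vol(B\cup B')=\vol B$.

Thus $A$ and $B$ are invariant up to null sets under all small rotations, and so under all rotations. The supports of Lebesgue measure restricted to $A$ and to $B$ are then nonempty rotation-invariant subsets of $A$ and $B$. Every ray from the origin meets both sets. It therefore contains an open interval of length $1$ in $D\setminus(A\cup B)$. Integration in polar coordinates gives $\Phi^*\ge\omega_d>\ell$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:geometry}}\label{ap:geometry}
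\begin{proof}
Place the center of the window at the origin. By (R2), every ball of radius $\sqrt d\,\eta$ inside $\Omega$ contains a robot. Counting cells also gives
\begin{equation}\label{eq:density}
|\cV\cap Y|=(\vol Y+O(\eta))\rho
\end{equation}
uniformly over convex sets $Y\subseteq\Omega$ of bounded diameter.

\textit{Part 1: The order.}
Put $\Omega_0=\Bl(0,R_f)$ and $\Omega_2=\Omega$. If $R_f\ge1/\eta$, put $\Omega_1=\Omega_0$. Otherwise, comparing support functions in $\Omega_0\subseteq\Omega$ gives $0\in\Omega_c+\Bl(0,1/\eta-R_f)$. So there is a ball $\Omega_1$ of radius $1/\eta$ with $\Omega_0\subseteq\Omega_1\subseteq\Omega$.

Interpolate on $[0,1]$ and $[1,2]$ by Minkowski combinations. This gives a continuous increasing family of convex bodies $\Omega_t$. Each is a ball of radius at least $\kappa$, or the sum of a convex set and $\Bl(0,1/\eta)$. Order the hidden robots by the first time $t(v)$ at which they belong to $\Omega_t$, breaking ties arbitrarily.

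Fix a hidden robot $v$, and write $D=\Omega_{t(v)}$ and $\cV_{\le v}=\cV_{<v}\cup\{v\}$. Then
\[
v\in\partial D,\qquad \cP\cap\inte D\subseteq\cV_{<v}\subseteq D .
\]
Let $\nu$ be the inward unit normal at $v$. Since $\kappa>1/\sqrt2$, the open ball $U$ with center $v+\nu/\sqrt2$ and radius $1/\sqrt2$ lies in $D$. For every nonzero $x$ with $x\cdot\nu\ge0$, there is a unit vector $\theta$ within angle $\pi/3$ of $x$ and within angle $\pi/6$ of $\nu$. Then $\|\theta-\nu/\sqrt2\|<0.53$, so
\begin{equation}\label{eq:inside}
\Bl(v+\theta,0.11)\subset U .
\end{equation}

For small $\eta$, the set $\cS_v$ is nonempty. Also, each robot of $\cF$ outside the clique $\cV\cap\Bl(0,1/4)$ has a neighbor closer to the origin. Hence each $\cV_{\le v}$ induces a connected graph, and $\cG$ is connected.

\textit{Part 2: The order is resolving.}
Let $v'$ be later than $v$. It suffices to find a robot in $U$ adjacent to exactly one of them. If $\|v'-v\|\le1/100$, apply (R3) and \eqref{eq:inside}, exchanging $v$ and $v'$ in (R3) when $(v'-v)\cdot\nu<0$. If $\|v'-v\|>3$, any neighbor of $v$ in $U$ will do.

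In the remaining case, the nonempty open cap $U\cap\partial\Bl(v,1)$ is not contained in $\partial\Bl(v',1)$. So $U$ contains a ball that lies in one of $\Bl(v,1)$, $\Bl(v',1)$ and misses the other. By compactness in $v'-v$, its radius can be bounded below by a positive constant. For small $\eta$, it contains a robot.

\textit{Part 3: Reduction to a claim about cuts.}
We shall prove the following for all sufficiently small $\eta$ and all hidden $v$:
\begin{itemize}
\item[($*$)] If $\cZ\subseteq\cV_{<v}$ meets every path from $\cS_v$ to $\cF$ inside $\cV_{<v}$, and $|\cZ|\le|\cS_v|$, then $\cZ=\cS_v$.
\end{itemize}
By Menger's theorem, ($*$) implies that $(\cG,\cF)$ is linked. Now delete a node $a\ne v$. Suppose that $\cZ'\subseteq\cV_{<v}\setminus\{a\}$ separates $\cS_v\setminus\{a\}$ from $\cF\setminus\{a\}$ there, with $|\cZ'|<|\cS_v\setminus\{a\}|$. Applying ($*$) to $(\cZ'\cup\{a\})\cap\cV_{<v}$ gives $\cZ'=\cS_v\setminus\{a\}$, which is impossible. So ($*$) implies that $(\cG,\cF)$ is robustly linked.

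\textit{Part 4: A violating cut isolates a tiny cluster.}
Suppose that ($*$) fails along a sequence of formations with $\eta\to0$. We omit the sequence index and pass to subsequences freely. All graphs in this part are induced on subsets of $\cV_{\le v}$.

Let $\cA$ be the component of $v$ after deleting $\cZ$. It misses $\cF$. Since $\cZ\ne\cS_v$ and $|\cZ|\le|\cS_v|$, some node of $\cS_v$ survives, so $\cA\ne\{v\}$. We show that the Euclidean diameter of $\cA$ tends to zero.

By \eqref{eq:density} and convexity,
\begin{equation}\label{eq:cutsize}
|\cZ|/\rho\le\vol(D\cap\Bl(v,1))+o(1)\le\omega_d/2+o(1).
\end{equation}
The open ball of radius $\kappa$ about the origin contains $(\kappa^d\omega_d+o(1))\rho$ robots of $\cF$, and $\kappa^d>1/2$. This ball is covered by a bounded number of sets of diameter at most $1$, each of which induces a clique. Hence some component $\cB\ne\cA$ of $\cV_{\le v}\setminus\cZ$ has at least $c_2\rho$ robots, for a constant $c_2>0$. By \eqref{eq:density}, the diameter of $\cB$ is bounded below.

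Let $\cZ_1\subseteq\cZ$ be the set of outside neighbors of $\cB$, and put $\cA^*=\cV_{\le v}\setminus(\cB\cup\cZ_1)$. Let $\cA'\supseteq\cA$ be the component of $v$ in $\cA^*$. Since $\cV_{\le v}$ is connected, some robot of $\cZ_1$ is adjacent to $\cA'$. It is also adjacent to $\cB$. Move the origin to this robot.

Along a subsequence, $D$, $\cA^*$ and $\cB$ converge in the Kuratowski sense to closed sets $D_\infty$, $A_\infty$ and $B_\infty$. The last two are subsets of $D_\infty$ that meet $\Bl(0,1)$, and their distance is at least $1$. We may assume that one of two cases holds.
\begin{itemize}
\item The bodies $D$ are balls of bounded radius. Then $D_\infty$ is a ball of radius at least $\kappa$.
\item The bodies $D$ are convex unions of balls whose radius tends to infinity. If $D_\infty$ has a boundary point, the inner tangent balls converge to a half-space through that point contained in $D_\infty$. By convexity, $D_\infty$ is a half-space or $\R^d$.
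\end{itemize}
In both cases \eqref{eq:cutsize} gives $\limsup|\cZ|/\rho\le\ell(D_\infty)$.

Take any finite union of disjoint closed cubes in $\inte D_\infty\setminus(A_\infty\cup B_\infty)$. Eventually it lies in $\inte D$ and misses $\cA^*\cup\cB$, so all its robots belong to $\cZ_1$. By \eqref{eq:density}, its volume is at most $\ell(D_\infty)$. Therefore $\vol(D_\infty\setminus(A_\infty\cup B_\infty))\le\ell(D_\infty)$. By Lemma \ref{le:sep}, $A_\infty$ or $B_\infty$ is a single point $p\in\Bl(0,1)$.

Suppose that $B_\infty=\{p\}$. Then all robots of $\cB$ in $\Bl(0,3)$ are within $o(1)$ of $p$, and their neighbors again lie in $\Bl(0,3)$. Since $\cB$ is connected, its diameter tends to zero, which we have excluded. So $A_\infty=\{p\}$. The same argument shows that the diameter of $\cA'$, and hence of $\cA$, tends to zero.

\textit{Part 5: A tiny cluster has too many neighbors.}
Let $v'\in\cA$ be farthest from $v$, at distance $\delta$. Eventually $0<\delta\le1/100$. Since $v'\in D$, we have $(v'-v)\cdot\nu\ge0$. By (R3) and \eqref{eq:inside}, at least $|\cP\cap\Bl(v,\delta)|\ge|\cA|$ robots of $\cV_{<v}$ are adjacent to $v'$ and are at distance greater than $1$ from $v$. They are not in $\cA$, so they lie in $\cZ\setminus\cS_v$.

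Also $\cS_v\setminus\cA\subseteq\cZ$, and $|\cS_v\cap\cA|\le|\cA|-1$ because $v\in\cA$. Hence
\[
|\cZ|\ge|\cA|+|\cS_v|-(|\cA|-1)=|\cS_v|+1 .
\]
This contradiction proves ($*$).
\end{proof}

\subsection{Proof of Theorem \ref{th:threshold}}\label{ap:threshold}
\begin{proof}
For (a), Theorem \ref{th:geometry} shows that both formations are connected, robustly linked and resolved. Theorem \ref{th:global} gives uniqueness, and Theorem \ref{th:local} gives the bound on the number of links.

For (b), put the origin in $\Omega_c$. Then
\[
(1-2\eta)\Omega\subseteq\Omega_c+\Bl(0,1/\eta-2),\qquad \Omega+\Bl(0,2)\subseteq(1+2\eta)\Omega .
\]
By counting cells, all but a fraction $O(\eta)$ of the robots have their whole interaction ball in $\Omega$. Each cell in (R2) contains a point, so $\rho\ge\eta^{-d}/2$. Now \eqref{eq:density} gives
\[
|\cE|\ge(1-O(\eta))\,\omega_d\rho n,\qquad|\cF|\le(\kappa^d+O(\eta))\,\omega_d\rho .
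\]
With $\cI=\cF$, the dimension \eqref{eq:count} is at least $(1-2\kappa^d-O(\eta))|\cE|$, which proves (b). Taking $|\cI|=1$ gives Remark \ref{rem:single}.
\end{proof}

\subsection{Proof of Theorem \ref{th:noise}}\label{ap:noise}
\begin{proof}
The powers of $W$ converge exponentially. The initial transient and all earlier excitations therefore contribute $o(N^{-1/2})$ to each recorded difference. The blank trials cancel the drift $(t+1)c\one$, and the averaged noise is $O_P(N^{-1/2})$. Thus $y_t^j=\bar\alpha_jCW^te_j+O_P(N^{-1/2})$, where the average strength $\bar\alpha_j$ is bounded away from zero. It follows that $\hat H_t-H_t(W)=O_P(N^{-1/2})$. In particular, $\cG$ passes the test in Step 3 with probability tending to one.

Consider a candidate $\cG'$ with $|\cE'|\le|\cE|$. Suppose that $W'$ in the closure of $\cW(\cG')$ reproduces $H_t(W)$ for $t\le2\bar n$. Then it reproduces the whole response. By Theorem \ref{th:local}, all its weights on $\cE'$ are nonzero and algebraically independent. Its diagonal entries are then nonzero too, so $W'\in\cW(\cG')$. By Theorem \ref{th:global}, $W'$ is a relabeling of $W$.

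There are finitely many candidates, and their parameter sets are compact. Those with at most $|\cE|$ links that are not relabelings of $\cG$ thus stay at a positive distance from the true response. They fail the test with probability tending to one, which proves the first claim.

By compactness again, the distance from $\hat W$ to the finite set of relabelings of $W$ tends to zero in probability. Since $\hat W$ minimizes the residual, $H_t(\hat W)-H_t(W)=O_P(N^{-1/2})$ for $t\le2\bar n$. The differential of the response is injective at each relabeling of $W$, so $\hat W$ has the same rate.
\end{proof}

\end{document}
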